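\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\din}{d_{in}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\E}{\mathbb{E}}

\title{Greedy Peering Repeatedly Reaches Order-Optimal Diameter\\
in Bounded-Degree P2P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the greedy peering protocol of Kiffer and Rajaraman, each of $n$ nodes repeatedly connects to a random peer and then drops the out-neighbor that is farthest, on average, from a set of miners. The protocol is meant to shorten distances, but its analysis has concentrated on stable topologies. We prove a performance guarantee for the running process.

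Fix an out-degree $d\ge2$, let the inbound cap satisfy $2d\le\din\le n/10$, and break ties against the newest edge. For every initial topology, every set of miners and every $2\le t\le\min\{\din,\log n\}$, with probability at least $1-2^{-\sqrt t}-o(1)$ one of the first $t$ rounds has diameter $O(\log n/\log t)$. The implied constant is absolute. For $t\ge d$, no rule for dropping edges does better from a random start, up to that constant. Under a fixed cap, the protocol therefore comes within a constant factor of the optimal diameter in expected time independent of $n$, and does so again and again. The guarantee concerns some round of each window, not every round. We also show that when $\din\ge8d$ and the number of miners is large in terms of $\din$, no miner-stable topology exists under any tie-breaking rule. This answers a question of Kiffer and Rajaraman in that range.
\end{abstract}

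\section{Introduction}

Blocks and transactions in a cryptocurrency spread by gossip, so their delay depends on distances in an overlay that nobody designs. The traditional way to build this overlay is for each node to connect to a few random peers. Performance-based rules such as Perigee~\cite{perigee} try to do better by retaining the peers that deliver blocks early and replacing the others.

Kiffer and Rajaraman~\cite{kr} abstracted such rules as the \emph{Single-Exploratory-Greedy} protocol and studied its stable topologies. They also proved eventual stabilization when there is no inbound cap and there are few miners, by exhibiting sequences of very unlikely rounds that lead to a stable state. Their evidence that the protocol shortens distances in a reasonable time comes from simulations. This leaves three questions:
\begin{enumerate}
\item Does greedy peering provably improve on random peering, and how close does it come to the best network with the same degrees?
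\item How many rounds does the improvement take?
\item When in-degrees are capped, as they are in practice, does the network have a stable state to converge to?
\end{enumerate}

\subsection{Our results}

We consider $n$ nodes with fixed out-degree $d\ge2$ and inbound cap $2d\le\din\le n/10$. The diameter of a round is that of the network on which the round's scores are computed, exploratory edges included. Random peering gives distances of order $\log n/\log d$.

\begin{itemize}
\item \textbf{Short distances in few rounds:} Suppose that ties are broken against the newest edge (LIFO), as in the simulations of~\cite{kr}. For any initial topology, any miners and any $2\le t\le\min\{\din,\log n\}$, with probability at least $1-2^{-\sqrt t}-o(1)$, \emph{one of the first $t$ rounds has diameter $O(\log n/\log t)$} (Theorem~\ref{thm:main}). If all nodes are miners, any tie-breaking rule will do. Without a cap, from any start with in-degrees at most $n/20$, the protocol reaches diameter $O(\log n/\log\log n)$ within $\log n$ rounds with high probability.

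\item \textbf{Optimality:} From a random start, no rule for dropping edges achieves a smaller order in $t\ge d$ rounds. For $t=\din$, no network that respects the degree constraints does either (Proposition~\ref{prop:lower}).

\item \textbf{No stability under caps:} If $\din\ge8d$ and the number of miners is large in terms of $\din$, then \emph{no miner-stable topology exists}, whatever the tie-breaking rule (Theorem~\ref{thm:unstable}).
\end{itemize}

Since the initial topology is arbitrary, the first result applies to every window of $t$ rounds. It does not say that the diameter stays small between the rounds it finds. Its constant is large, so the gain over random peering is asymptotic: it is a factor of order $\log t/\log d$.

The difficulty is that a score depends on the whole network, in which every node may replace an edge in every round. Moreover, the peers that a node compares are within two hops of each other, so their scores differ by at most two. Our proof never estimates a score. It separates topologies according to how quickly their balls grow on average. When balls grow quickly, the exploratory edges already give a small diameter. When they grow slowly, a node with unusually many nodes around it tends to gain new edges and keep them, wherever the miners are. Chance fluctuations then grow into trees of large branching, in which even a leaf has many relatives nearby. These trees would soon need more than $n$ nodes, so slow growth cannot last.

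\section{Related Work}

The closest work is that of Kiffer and Rajaraman~\cite{kr}, whose model we use. Without caps, they show that $m\le d$ miners eventually form a clique, and that for $m<d$ the whole network eventually stabilizes under LIFO or a global ordering. With caps and either of these two rules, they construct miner-stable topologies for $m\le\max\{2d-1,\din+d/2\}$ and ask about the remaining regimes.

Mao et al.~\cite{perigee} introduced Perigee. They compare random and geometric topologies analytically and evaluate the adaptive protocol by experiment. Tang et al.~\cite{tang} study an individual agent that peers strategically, and SCRamble~\cite{scramble} is a more recent adaptive overlay. For peering that ignores performance, Becchetti et al.~\cite{raes} prove that random connection requests with an inbound cap produce an expander. Abedesselam et al.~\cite{bitcoin} study Bitcoin's formation process by measurement and simulation.

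Bounded-budget network creation games~\cite{ehsani} also combine owned edges with undirected distances, but their players choose best responses. K\"onig and Tessone~\cite{konig} study an evolution in which nodes drop their least central neighbor. Their process preserves a nested structure, which is not available here.

Several of our tools are standard. Adding random edges to a graph is known to shrink its diameter~\cite{bc,krs,ahk}, and Lemma~\ref{lem:fast} is a variant that accounts for caps and for the growth of the base graph. We use the switching method familiar from random regular graphs~\cite{mw}, a comparison with a planted distribution as in~\cite{aco}, and the spectral bound for oriented graphs used by Hayes~\cite{hayes}. We prove the versions that we need.

\section{Model}

There are $n$ nodes, of which $m\ge1$ are miners. A directed graph on the nodes is \emph{legal} if it has no loops, at most one edge between any two nodes, and in-degrees at most $\din$. A node of in-degree $\din$ is \emph{full}. A \emph{topology} is a legal graph in which every node has $k=d-1$ outgoing edges. Adjacency, distances, cycles and the balls $B_G(v,r)$ ignore directions. Logarithms are natural.

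A round of \textbf{Single-Exploratory-Greedy} transforms a topology $G$ as follows.
\begin{enumerate}
\item The nodes take turns, in an order that may depend on earlier rounds. Node $u$ \emph{samples} $x_u$ uniformly among the other nodes that are currently neither full nor adjacent to $u$. It adds the \emph{exploratory edge} $e_u=(u,x_u)$. The resulting graph is $G^+$.
\item Every node $v$ receives $\score(v)=\frac1m\sum_{y\text{ miner}}\dist_{G^+}(v,y)$.
\item Every node drops its edge to an out-neighbor of largest score.
\end{enumerate}
The \emph{diameter of the round} is the diameter of $G^+$.

\begin{definition}[Tie Breaker Rule]
A tie breaker rule chooses among the out-neighbors of largest score in step 3. LIFO drops the newest of these edges. Under LIFO, an old out-neighbor is thus dropped only if the sampled node has a strictly smaller score.
\end{definition}

\begin{definition}[Stability]
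A topology is \textbf{miner-stable} if, with probability one, the same pairs of miners are adjacent in it and in all subsequent topologies. It is \textbf{network-stable} if this holds for all pairs of nodes.
\end{definition}

Two out-neighbors of a node are within distance two of each other. This gives a \emph{two-thirds rule}. If $u$ can reach all miners, and its out-neighbor $v$ is strictly closer than its out-neighbor $w$ to more than two thirds of them, then $\score(v)<\score(w)$. In particular, $u$ keeps $v$.

Except in Section~\ref{sec:unstable}, we assume that $2d\le\din\le n/10$ and that $n$ is large in terms of $d$, and all implied constants are absolute.

\section{Theoretical Analyses}

Table~\ref{tab:results} summarizes the results. Sections~\ref{sec:explore} to~\ref{sec:growth} build up to the main theorem, which is in Section~\ref{sec:main}. Section~\ref{sec:unstable} treats stability.

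\begin{table}[h]
\centering\small
\begin{tabular}{p{6cm}p{6.3cm}l}
\toprule
Setting & Conclusion & \\
\midrule
Any start, LIFO or $m=n$, and $2\le t\le\min\{\din,\log n\}$
& Some round among $t$ has diameter $O(\log n/\log t)$, with probability at least $1-2^{-\sqrt t}-o(1)$ & Thm.~\ref{thm:main}\\[2pt]
Random start, any dropping rule
& The first $t$ rounds have average score $\Omega(\log n/\log(t+d))$, with probability $1-o(1)$ & Prop.~\ref{prop:lower}\\[2pt]
$\din\ge8d$ and $m\ge m_0(\din)$
& No miner-stable topology & Thm.~\ref{thm:unstable}\\
\bottomrule
\end{tabular}
\caption{Results for the capped protocol.}
\label{tab:results}
\end{table}

\subsection{The exploratory edges}\label{sec:explore}

The cap makes the choices in step 1 dependent. We first show that this costs only constant factors. An \emph{outcome} is a vector $\omega=(x_u)$ for which $G^+$ is legal. These are exactly the vectors of positive probability. To \emph{redirect} $e_a$ to $x$ is to replace the coordinate $x_a$ by $x$. To \emph{reveal} $u$ is to condition on $x_u$.

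\begin{lemma}[Near-Independence]\label{lem:indep}
Let $\kappa=e^9$ and $c=e^{-4\kappa}/\kappa$.
\begin{enumerate}
\item[(a)] Given the earlier turns, $x_u$ takes each value with probability at most $3/n$.
\item[(b)] Outcomes that differ in one coordinate have probabilities within a factor $\kappa$.
\item[(c)] Reveal any set of nodes other than $u$. Then $x_u$ takes each value with probability at most $3\kappa/n$. It takes the value $x\ne u$ with probability at least $c/n$ if $x$ is neither full nor adjacent to $u$ in $G$ together with the revealed edges.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $nd/\din\le n/2$ nodes are full, and $u$ has at most $d+n/10$ neighbors. So $u$ always has at least $n/3$ choices, which gives (a).

The probability of an outcome is the product of the reciprocals of the numbers of choices. Changing $x_a$ from $w$ to $w'$ can affect only the eligibility of $w$, $w'$ and $a$ at later turns. The product thus changes by a factor of at most $(1+9/n)^n\le\kappa$.

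Given all other coordinates, $x_u$ has between $n/3$ and $n$ legal values. By (b), each has probability between $1/(\kappa n)$ and $3\kappa/n$. Averaging gives the upper bound in (c). For the lower bound, reveal the remaining nodes other than $u$ one at a time. With probability at least $(1-3\kappa/n)^n\ge e^{-4\kappa}$, none of them samples $x$ and $x$ does not sample $u$. In that case $x$ is a legal value.
\end{proof}

\subsection{Slow and fast topologies}

Let $M=\lceil e^{\sqrt{\log n}}\rceil$. We truncate ball sizes at $M$, so that a few huge balls cannot dominate their average.

\begin{definition}[Growth]
Let $f_r(z)=\min\{|B_G(z,r)|,M\}$ and $g_r=\frac1n\sum_z f_r(z)$. The topology $G$ is \textbf{$\lambda$-slow} if $g_r\le\lambda^r$ for all $r\ge0$. Otherwise it is \textbf{$\lambda$-fast}.
\end{definition}

\begin{lemma}[Fast Topologies Give Small Diameter]\label{lem:fast}
Let $2\le\lambda\le\log n$. Suppose that either $\lambda=d$, or $G$ is $\lambda$-fast and $2k\lambda\le\din-1$. Then $G^+$ has diameter $O(\log n/\log\lambda)$ with probability at least $1-n^{-1/2}$. In particular, for every $G$, the graph $G^+$ is connected with at least this probability.
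\end{lemma}

\begin{proof}
Call a node \emph{open} if its in-degree in $G$ is at most $\din-2$. At least half of the nodes are open. We claim that for some $r\ge1$,
\begin{equation}\label{eq:open}
\frac1n\sum_{z\text{ open}}f_r(z)\ge\frac{\lambda^r}{2}.
\end{equation}
If $\lambda=d$, take $r=1$. Otherwise let $r$ maximize $g_r/\lambda^r$. A node $z$ that is not open has at least $\din-1$ in-neighbors $w$, and each has $f_{r+1}(w)\ge f_r(z)$. These nodes $z$ therefore contribute at most $kg_{r+1}/(\din-1)\le k\lambda g_r/(\din-1)\le g_r/2$ to $g_r$. This proves~\eqref{eq:open}, which also shows that $r=O(\log M)$.

If $\lambda\ge(4/c)^2$, put $\varphi=\lambda^{r/2}$. Otherwise reset $r=1$ and put $\varphi=3/2$.

Fix two nodes $y,y'$. We search from $y$ in stages, maintaining a set $S$ of discovered nodes and a frontier of unrevealed nodes of $S$. A stage of radius $q$ reveals the frontier nodes $u$ one at a time. If $B_G(x_u,q)$ misses $S$, we add $f_q(x_u)$ of its nodes to $S$ and to the next frontier. Otherwise the step is a \emph{collision}. Let $U_q$ be the current set of unrevealed nodes within $G$-distance $q$ of $S$.

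\emph{Starting the search.} The first frontier consists of three nodes of $B_G(y,2)$. Use radius one, and stop as soon as $|U_1|\ge M^3$. If there are at most two collisions, the frontier has at least $2^i$ nodes after $i$ stages, so we stop within $O(\log M)$ stages. These stages contain $n^{o(1)}$ steps. By Lemma~\ref{lem:indep}(c), each step collides with probability at most $n^{-1+o(1)}$. Three collisions therefore have probability at most $n^{-3+o(1)}$.

\emph{Growing the search.} Add $M^3$ nodes of $U_1$ to $S$ and make them the frontier. Use radius $r$, and stop as soon as $|U_r|\ge n^{0.6}$. During the first $O(\log n)$ stages before stopping, at most $n^{0.61}$ nodes are within $G$-distance $r$ of $S$ or are endpoints of revealed edges. For large $\lambda$, Lemma~\ref{lem:indep}(c) and~\eqref{eq:open} show that each step adds at least $c\lambda^r/3$ nodes in conditional expectation. For small $\lambda$, it adds at least $2-o(1)$. In both cases this is at least $\varphi+1/4$.

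A step adds at most $M$ nodes. By Azuma's inequality, a stage with at least $M^3$ steps either stops the search or multiplies the frontier by $\varphi$, except with probability $e^{-\Omega(M)}$. We thus obtain a set $U$ of $\lceil n^{0.6}\rceil$ unrevealed nodes whose distance from $y$ is at most
\[
\ell=O\bigl(\log M+(r+1)\log n/\log\varphi\bigr)=O(\log n/\log\lambda).
\]

\emph{Joining two searches.} Search from $y'$ in the same way. If this search comes within $G$-distance $r$ of $U$, or of a node revealed by the first search, then $\dist(y,y')=O(\ell)$. Otherwise the same analysis gives a set $U'$ disjoint from $U$.

Now reveal $U$. Each step hits an open node untouched by earlier revealed edges with probability at least $c/3$, and hits a touched node with probability $o(1)$. Except with probability $e^{-\Omega(n^{0.6})}$, we get a set $X$ of $\Omega(n^{0.6})$ open nodes that each have exactly one revealed in-edge, coming from $U$. These nodes are not yet full. Each node of $U'$ either lies in $X$, is adjacent to $X$, or samples a node of $X$ with conditional probability $\Omega(n^{-0.4})$. Hence $\dist(y,y')\le2\ell+2$, except with probability $e^{-\Omega(n^{0.2})}$.

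A union bound over all pairs $y,y'$ completes the proof.
\end{proof}

In a slow topology, by contrast, the exploratory edges create few large balls and few short cycles.

\begin{lemma}[Slow Topologies Are Locally Sparse]\label{lem:slow}
Let $G$ be $\lambda$-slow.
\begin{enumerate}
\item[(a)] For $K\le M$, the expected number of nodes $z$ with $|B_{G^+}(z,r)|\ge K$ is at most $n(\lambda+6)^r/K$.
\item[(b)] Run $T$ rounds from $G$. Call a pair of nodes \emph{sampled} if it is an exploratory edge in one of these rounds, and let $W$ be the union of $G$ and the sampled pairs. The expected number of endpoints of sampled pairs that lie on a cycle of length at most $r$ in $W$ is at most $3n(\lambda+6T)^{2r+1}/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:indep}(a), any $l$ distinct pairs are all sampled with probability at most $(6T/n)^l$. Fix subsets $B'(z,q)\subseteq B_G(z,q)$ of size $f_q(z)$. A \emph{route} consists of radii with $r_0+\dots+r_l+l=r$ and nodes $z_0,w_0,\dots,z_l,w_l$, such that $w_i\in B'(z_i,r_i)$ and the pairs $\{w_{i-1},z_i\}$ are distinct and sampled. The expected number of routes is at most
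\begin{equation}\label{eq:routes}
\sum_{l=0}^r\binom rl n^{l+1}\lambda^{r-l}(6T/n)^l=n(\lambda+6T)^r.
\end{equation}

For (a), take $T=1$. Cut a shortest path from $z$ of length at most $r$ at its sampled pairs. Use the lengths of the pieces as radii, increasing the last one to make the total $r$. Suppose that some piece ends outside its set $B'$. The first such piece starts at a node whose ball has more than $M$ nodes, and making it the last piece gives $M$ routes from $z$. If this never happens, every node of $B_{G^+}(z,r)$ ends a route from $z$. So each node counted in (a) starts at least $K$ routes.

For (b), call $z$ \emph{heavy} if $|B_G(z,r)|>M$. There are $h\le n\lambda^r/M$ heavy nodes. Let $z_0$ be an endpoint of a sampled pair on a short cycle. Traverse the cycle from $z_0$ so that this pair comes last, and cut it at its sampled pairs. If no piece starts at a heavy node, we get a route whose two ends form a further sampled pair. Otherwise, either $z_0$ is heavy or it starts a route whose last node forms a further sampled pair with a heavy node. Counting as in~\eqref{eq:routes}, the expected number of nodes $z_0$ is at most
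\[
6T(\lambda+6T)^r+h+6Th(\lambda+6T)^r\le 3n(\lambda+6T)^{2r+1}/M.\qedhere
\]
\end{proof}

\subsection{Which edges are kept in a slow topology}\label{sec:kept}

In this subsection and the next, $\beta$ is an integer larger than a suitable absolute constant, and
\begin{equation}\label{eq:params}
d\le\beta,\qquad \beta^{300}\le\min\{\din,\log n\},\qquad\lambda=\beta^{1/25}.
\end{equation}
Thus $(\lambda+6)^{24}\le\beta$. ``Slow'' means $\lambda$-slow, and $o(1)$ refers to $\beta\to\infty$, which forces $n\to\infty$.

\begin{definition}[Crowd]
Let $L\ge30$ be an integer with $K=\beta^L\le M$. An \textbf{$L$-crowd} of $v$ is a set $A$ of $K^3$ nodes other than $v$, all within $G$-distance $L$ of $v$. It \textbf{avoids} an edge $(u,v)$ of $G$ if $u\notin A$ and these distance bounds hold without that edge.
\end{definition}

Fix a slow topology $G$, a node $v$ and an $L$-crowd $A$ of $v$. Let $H$ denote either $G^+$, or $G^+-e_u$ for a fixed edge $(u,v)$ that $A$ avoids. Call a node $z$ \emph{ordinary} if $|B_H(z,12L)|<K$ and $\dist_H(z,v)>6L$. Fewer than $K$ nodes satisfy the first condition but not the second, since they are within distance $12L$ of each other. By Lemma~\ref{lem:slow}(a),
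\begin{equation}\label{eq:ordinary}
\E\,\#\{\text{nodes that are not ordinary}\}\le n(\lambda+6)^{12L}/K+K\le 2n/\sqrt K.
\end{equation}

The next lemma says that if an ordinary node competes with $v$, then any member of the crowd could have improved $v$ by sampling near it.

\begin{lemma}[Shortcut]\label{lem:shortcut}
Fix an outcome and an ordinary node $z$. Let $Y$ be a nonempty set of miners $y$ for which $\dist_H(z,y)$ is finite and at most $\dist_H(v,y)+3$. Then there are $x\in B_H(z,4L)$ and $Y'\subseteq Y$ with $|Y'|\ge|Y|/K$ such that, for every $a\in A$, redirecting $e_a$ to $x$ is legal and strictly decreases $\dist_H(v,y)$ for all $y\in Y'$.
\end{lemma}

\begin{proof}
For each $y\in Y$, follow a shortest path from $z$ to $y$ for $3L$ steps, or until it ends. There are fewer than $K$ possible stopping points. So one of them, $p$, serves a set $Y'$ of at least $|Y|/K$ miners.

Some node $x\in B_H(p,L)$ is not full in $G^+$. Otherwise each node of this ball has at least $\din-1\ge\beta d$ in-edges in $H$. Since out-degrees are at most $d$, the balls around $p$ would then grow by a factor $\beta$ per step, giving $|B_H(p,L)|\ge K$. This is impossible because $z$ is ordinary.

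All of $B_H(z,4L)$ is at distance more than $2L$ from $v$, and hence more than $L$ from $A$. So the redirection is legal, and a shortest path from $x$ to $p$ avoids $A$. A shortest path from $z$ to $y\in Y$ also avoids $A$, since otherwise its length would exceed $4L+\dist_H(v,y)$.

After the redirection, the walk from $v$ through $a$, $x$ and $p$ to $y\in Y'$ therefore has length at most $2L+1+\dist_H(p,y)$. If $\dist_H(z,y)\ge3L$, this equals $\dist_H(z,y)-L+1<\dist_H(v,y)$. Otherwise $p=y$, and $2L+1\le3L<\dist_H(v,y)$.
\end{proof}

Call $a\in A$ \emph{pivotal} for a miner $y$ if $\dist_H(v,y)$ is finite and every shortest path from $v$ to $y$ in $H$ uses $e_a$. At most $L$ nodes are pivotal for $y$, because a shortest path from $v$ meets $A$ only in its first $L$ steps. A redirection of $e_a$ that strictly decreases $\dist_H(v,y)$ makes $a$ pivotal for $y$.

We will use the following switching count twice. Suppose that each outcome $\omega$ comes with a set $Z(\omega)$ of ordinary nodes and a set $D(\omega)\subseteq A$ of size at most $J$. Suppose also that for each $z\in Z(\omega)$ there is an $x\in B_H(z,4L)$ such that redirecting any $e_a$, $a\in A$, to $x$ gives an outcome $\omega'$ with $a\in D(\omega')$. Then
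\begin{equation}\label{eq:switch}
\E|Z|\le\kappa Jn/K^2.
\end{equation}
Indeed, each $x$ serves fewer than $K$ ordinary nodes, so at least $K^2|Z(\omega)|$ redirections leave $\omega$. At most $Jn$ arrive at $\omega'$, since each is determined by $a$ and the old value of $x_a$. Lemma~\ref{lem:indep}(b) now gives~\eqref{eq:switch}.

\begin{lemma}[Crowded Nodes Gain Edges]\label{lem:gain}
Let $G$ be slow, let $v$ be a node that is not full and has an $L$-crowd, and let $F$ be a set of at least $0.9n$ nodes. With probability at least $\gamma=e^{-15}$, some node of $F$ samples $v$ and keeps it.
\end{lemma}

\begin{proof}
Take $H=G^+$ and fix a miner $y$. Call $z$ \emph{close} to $y$ if $\dist_H(z,y)$ is finite and at most $\dist_H(v,y)+3$. Let $Z$ be the set of ordinary close nodes, and let $D$ be the set of nodes pivotal for $y$. By Lemma~\ref{lem:shortcut}, the bound~\eqref{eq:switch} applies with $J=L$. Together with~\eqref{eq:ordinary}, it shows that the expected number of nodes close to $y$ is at most $3n/\sqrt K$.

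Call a node \emph{remote} if it is close to fewer than a third of the miners. By Markov's inequality, at least $0.9n$ nodes are remote with probability $1-o(1)$. Nobody samples $v$ with probability at least $(1-3/n)^n\ge e^{-4}$. So with probability at least $e^{-5}$, the graph $H$ is connected, nobody samples $v$, and $F$ contains at least $0.8n$ remote nodes.

In such an outcome, redirect the edge of a remote node $u\in F$ to $v$. This is legal because $\dist_H(u,v)\ge4$. Let $w$ be an out-neighbor of $u$ in $G$, and let $y$ be a miner to which $u$ is not close. The shortest paths from $v$ to $y$ avoid $u$, so they survive. A path from $w$ to $y$ either uses the new edge, and so passes through $v$, or has length at least $\dist_H(v,y)+3$. Thus $v$ is now strictly closer to $y$ than $w$ is. By the two-thirds rule, $u$ keeps $v$ if the new graph is connected.

In the new outcome $u$ is the only node that samples $v$, so this outcome arises in at most $n$ ways. By Lemmas~\ref{lem:indep}(b) and~\ref{lem:fast}, the required probability is at least $0.8e^{-5}/\kappa-n^{-1/2}\ge\gamma$.
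\end{proof}

Keeping an edge $(u,v)$ is more delicate. The node $v$ may reach almost all miners through $u$. It then almost ties with any node that $u$ samples, and a few miners decide the comparison. We therefore measure everything relative to the miners that $v$ does not reach through $u$.

\begin{lemma}[Crowded Nodes Keep Edges]\label{lem:keep}
Suppose that the rule is LIFO or that $m=n$. Let $G$ be slow, and let $v$ have an $L$-crowd that avoids the edge $(u,v)$. The probability that $G^+$ is connected, $(u,v)$ lies on no cycle of length at most $2L$ in $G^+$, and $u$ drops $v$, is at most $9\kappa\beta^{-L/2}$.
\end{lemma}

\begin{proof}
Take $H=G^+-e_u$. For each node $z$, let
\[
Y_z=\{y\text{ miner}:\dist_H(z,y)<1+\dist_H(u,y)\}.
\]
Call $z$ a \emph{threat} if $Y_z\ne\emptyset$ and $|Y_v|\le3|Y_z|$.

\emph{Only a threat can displace $v$.} Suppose that $G^+$ is connected, and let $z=x_u$. A miner $y\notin Y_z$ has $\dist_{G^+}(z,y)=1+\dist_H(u,y)\ge\dist_{G^+}(v,y)$, and the inequality is strict if $y\in Y_v$. Hence
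\[
m\bigl(\score(z)-\score(v)\bigr)\ge|Y_v\setminus Y_z|-2|Y_z|.
\]
If $u$ drops $v$, the left side is at most zero, so $|Y_v|\le3|Y_z|$. Under LIFO the left side is negative, so $Y_z\ne\emptyset$. If $m=n$, then $v\in Y_v$, so again $Y_z\neq\emptyset$.

\emph{Threats are rare.} Let $Z$ be the set of ordinary threats if $(u,v)$ lies on no cycle of length at most $2L$ in $H$, and let $Z$ be empty otherwise. Since $A$ avoids $(u,v)$, the absence of such a cycle implies that
\begin{equation}\label{eq:bridge}
\text{no shortest path from $v$ whose first step is to $u$ contains a node of $A$.}
\end{equation}
Let $P_a$ be the set of miners in $Y_v$ for which $a$ is pivotal, and let
\[
D=\{a\in A:P_a\ne\emptyset\text{ and }|Y_v|\le4K|P_a|\}.
\]
Since $\sum_a|P_a|\le L|Y_v|$, we have $|D|\le4KL$ in every outcome.

Given $z\in Z$, apply Lemma~\ref{lem:shortcut} to $Y=Y_z$ to get $x$ and $Y'$. Redirect any $e_a$ to $x$, and mark the objects of the new outcome with a star. We check that $a\in D^*$.

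Because $\dist_H(x,v)>2L$, the edge $(u,v)$ lies on no cycle of length at most $2L$ in $H^*$. So~\eqref{eq:bridge} holds in $H^*$ too. The node $a$ is now pivotal for each $y\in Y'$, so no shortest path from $v$ to $y$ starts with $u$. This means that $y\in Y_v^*$, and therefore $Y'\subseteq P_a^*$.

Next let $y\in Y_v^*\setminus Y_v$, so that $\dist_H(v,y)=1+\dist_H(u,y)$. If these distances are finite, then~\eqref{eq:bridge} shows that a shortest path from $u$ to $y$ in $H$ avoids $a$. In either case $\dist_{H^*}(u,y)\le\dist_H(u,y)$. Hence
\[
\dist_{H^*}(v,y)<1+\dist_{H^*}(u,y)\le\dist_H(v,y),
\]
and $y\in P_a^*$. It follows that
\[
|Y_v^*|\le|Y_v|+|P_a^*|\le3K|Y'|+|P_a^*|\le4K|P_a^*|,
\]
so $a\in D^*$.

Now~\eqref{eq:switch} gives $\E|Z|\le4\kappa Ln/K\le n/\sqrt K$. The event in the lemma requires $x_u$ either to lie in $Z$ or not to be ordinary. Both sets are determined by $H$. By Lemma~\ref{lem:indep}(c) and~\eqref{eq:ordinary}, the event has probability at most $9\kappa/\sqrt K$.
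\end{proof}

\subsection{Slow topologies do not last}\label{sec:growth}

We first show that a single round creates many crowded nodes by chance. Put
\[
Q=\beta^{100}\le(\log n)^{1/3},\qquad \delta=\tfrac14(4Q)^{-Q}\ge\beta^{-102Q}.
\]
Given the starting topology $G$, let $F$ be the set of nodes of in-degree at most $\din/2$ in $G$. All but $2nd/\din$ nodes are in $F$. A \emph{seed} is a node that at least $Q/2$ nodes of $F$ sample and keep in the first round.

\begin{lemma}[Seeding]\label{lem:seed}
If $G$ is slow, there are at least $\delta n$ seeds with probability at least $3/4$.
\end{lemma}

\begin{proof}
Generate the round by giving each node an infinite sequence of independent uniform \emph{proposals}. At its turn, the node examines them in order and takes the first eligible one. A \emph{star} is a pair $(v,U)$ with $|U|=Q$ such that $v$ is the first proposal of every node of $U$.

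The number $X$ of stars has $\E X=n\binom nQn^{-Q}\ge nQ^{-Q}$. Stars with different centers are independent or mutually exclusive. If $N_v$ counts the first proposals to $v$, it follows that $\operatorname{Var}X\le\sum_v\E\,4^{N_v}\le e^3n$. So $X\ge\E X/2$ with probability $1-o(1)$.

Call a star \emph{bad} if $N_v>2Q$, or if $G^+$ is connected and $v$ is not a seed. It suffices to show that the expected number of bad stars is $o(\E X)$. For then, with probability $1-o(1)$, the graph $G^+$ is connected and at least $\E X/4$ stars are not bad. Their centers are seeds, and each center accounts for at most $\binom{2Q}{Q}\le4^Q$ of them.

The expected number of bad stars, divided by $\E X$, is the probability that the following planted star is bad. Draw the proposals, and let $H$ be the resulting graph $G^+$. Choose $v$ and $U$ uniformly and independently. Overwrite the first proposals of $U$ by $v$, and let $H^*$ be the graph that the modified proposals produce.

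\emph{Planting changes only the edges of $U$.} With probability $1-o(1)$, all of the following hold before overwriting.
\begin{itemize}
\item $N_v\le Q$, the in-degree of $v$ in $H$ is at most $\din/2$, $U\subseteq F$, and $U$ misses $B_H(v,1)$. This fails with probability $O(1/Q+Qd/\din)$.
\item No $x_u$ with $u\in U$ is full in $H$. By Lemma~\ref{lem:indep}(a), the number of exploratory edges entering a node has second moment at most $12$. By Cauchy--Schwarz, the expected number entering full nodes is at most $n\sqrt{12d/\din}$. So this fails with probability $O(Q\sqrt{d/\din})$.
\item No $x_u$ with $u\in U$ examined $u$. Given the earlier turns, a node examines a specified node with probability at most $3/n$. So this fails with probability at most $9Q/n$.
\end{itemize}
Under these conditions, neither $v$ nor an old target of $U$ becomes full in either run. By induction over the turns, the nodes of $U$ take $v$, and every other node accepts and rejects the same proposals as before. Thus $H^*$ is $H$ with the edges $e_u$, $u\in U$, redirected to $v$.

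\emph{The center is near each miner.} By Lemma~\ref{lem:fast}, we may assume that $H$ has diameter $O(\log n)$. Fix a miner $y$, and let $q$ be least with $|B_H(y,q)|\ge n/\sqrt Q$. Call $u$ \emph{anchored} if it has a path to $y$ of length at most $q+2$ in $H-e_u$.

Suppose that $u\in B_H(y,q)$ is not anchored. Then every other node of $B_G(u,2)$ is strictly farther from $y$ than $u$ is, since otherwise it would give $u$ such a path. Consequently, two such nodes $u$ have no common out-neighbor in $G$, and their out-neighbors in $G$ are anchored. It follows that at least $|B_H(y,q)|/2\ge n/(2\sqrt Q)$ nodes are anchored.

Fix a witnessing path for each anchored node. With probability at least $1-e^{-\sqrt Q/2}-O(Q^2\log n/n)$, the set $U$ contains an anchored node whose path avoids the rest of $U$. Then $\dist_{H^*}(v,y)\le q+3$.

\emph{Most members of $U$ are far from each miner.} Every node of $B_H(y,q+4)$ is within distance five of $B_H(y,q-1)$, which has fewer than $n/\sqrt Q$ nodes. Within distance five of any one node there are fewer than $Q^{1/4}$ nodes $z$ with $|B_H(z,10)|<Q^{1/4}$. Lemma~\ref{lem:slow}(a) bounds the number of remaining nodes, so
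\[
\E|B_H(y,q+4)|\le nQ^{-1/4}\bigl(1+(\lambda+6)^{10}\bigr)=o(n).
\]
Let $u\in U$ lie outside this ball, and let $w$ be an out-neighbor of $u$ in $G$. A path from $w$ to $y$ in $H^*$ either passes through $v$ or has length at least $q+4$. So $v$ is strictly closer to $y$ than $w$ is.

This conclusion holds with probability $1-o(1)$ for a uniform member $u$ of $U$ and a uniform miner $y$. By Markov's inequality, with probability $1-o(1)$ at least half of $U$ satisfy it for more than two thirds of the miners. If $H^*$ is connected, these nodes keep $v$. Hence the planted star is bad with probability $o(1)$.
\end{proof}

We now let trees grow from the seeds. The bound of Lemma~\ref{lem:keep} is too weak for a union bound over a whole tree, so we follow one random branch. As long as that branch is likely to survive, the other branches supply the crowds that protect it.

\begin{proposition}[Escape from Slow Topologies]\label{prop:escape}
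Assume~\eqref{eq:params}, and suppose that the rule is LIFO or that $m=n$. From any initial topology, with probability at least $1/2$, one of the first $\beta^{109}$ rounds starts from a $\lambda$-fast topology.
\end{proposition}

\begin{proof}
Put
\[
b=k\beta^6,\qquad\tau=\beta^8,\qquad R=20Q,\qquad T=1+(R-1)\tau<\beta^{109}.
\]
Let $G_s$ be the topology after $s$ rounds. We may assume that $G_0$ is slow, and we define $F$ from $G_0$. After the first round, divide time into phases $1,\dots,R-1$ of $\tau$ rounds each. Call an edge \emph{fresh} if it was created during these $T$ rounds and its tail is in $F$. All events below are understood to be intersected with the event that there are at least $\delta n$ seeds.

\emph{The probe.} Using independent randomness, choose a uniform seed $v_0$, and then the tail $v_1$ of a uniform fresh in-edge of $v_0$ in $G_1$. During phase $i$ the probe is a directed walk $v_i\to\dots\to v_0$. It dies if one of its edges is dropped. At the end of the phase, it also dies if $v_i$ has fewer than $b$ fresh in-edges. Otherwise we extend it by the tail $v_{i+1}$ of a uniform one.

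A topology has $k^i$ directed walks of length $i$ starting at any node $w$. Given the evolution of the network and $v_0$, the probe therefore reaches $v_i=w$ with probability at most
\[
p_i=\frac{k^i}{(Q/2)\,b^{i-1}}=\frac{2k}{Q}\,\beta^{-6(i-1)}.
\]
Given only the evolution of the network, this probability is at most $p_i/(\delta n)$. Summing over $w$ gives
\begin{equation}\label{eq:toolarge}
\Pr[\text{the probe is alive at time }T]\le p_R/\delta=o(1).
\end{equation}

Let $\mu_s$ be the probability that the probe is alive at time $s$, given $v_0$ and the first $s$ rounds. Thus $\mu_1=1$. Let $\sigma$ be the first time $s\ge1$ at which $G_s$ is fast, $\mu_s<1/2$, or $s=T$. We will show that the probe is dead at time $\sigma$ with probability $o(1)$.

\emph{Crowds.} Let $s<\sigma$, and suppose that the round starting from $G_s$ is in phase $i$. Put $L_i=2i+30$, and note that $\beta^{L_i}\le\beta^{41Q}\le M$. Let $v$ lie on the living probe, and let $u\ne v$ be any node.

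Consider all possible living probes with the same $v_0$. They have total conditional probability at least $1/2$. Those with $u$ or $v$ among $v_1,\dots,v_i$ account for at most $2\sum_jp_j\le1/4$. The others therefore have at least
\[
\frac1{4p_i}=\frac{Q}{8k}\,\beta^{6i-6}\ge\beta^{3L_i}
\]
distinct endpoints. Each endpoint has a walk of length $i$ to $v_0$ that uses no edge with tail $u$. A shortest directed path from $v$ to $v_0$ has length at most $i$ and uses no edge entering $v$. So $v$ has an $L_i$-crowd in $G_s$, and if $(u,v)$ is an edge, this crowd avoids it.

\emph{Spoiled nodes.} Call a node \emph{spoiled} if it receives at least $\din/2$ exploratory edges during the $T$ rounds, or if it is an endpoint of a sampled pair on a cycle of length at most $81Q$ in the graph $W$ of Lemma~\ref{lem:slow}. A given node receives $h$ exploratory edges with probability at most $(3T)^h/h!$. So the expected number of spoiled nodes is at most
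\[
n2^{-\din/2}+3n(\lambda+6T)^{162Q+1}/M=o(\delta n).
\]
Here we used $\din\ge Q^3$ and $Q\log\beta=o(\log M)$. Hence some $v_i$ with $i\ge1$ is spoiled with probability $o(1)$. If $v_i$ is not spoiled, it is never full, because $v_i\in F$. Moreover, no fresh edge at $v_i$ ever lies on a cycle of length at most $2L_R\le81Q$.

\emph{Survival.} In phase $i$, \emph{watch} the $i$ edges of the probe and the first $b$ fresh in-edges that $v_i$ acquires during the phase. The probe can die by time $\sigma$ only if one of the following happens.
\begin{itemize}
\item Some round is disconnected, or some $v_i$ with $i\ge1$ is spoiled. This has probability $o(1)$.
\item While the probe is alive and before time $\sigma$, a watched edge suffers the event of Lemma~\ref{lem:keep}. This has probability at most
\[
\sum_{i\ge1}(i+b)\,\tau\cdot9\kappa\beta^{-i-15}=O(1/\beta).
\]
\item Some phase $i$ ends by time $\sigma$, the probe is alive and $v_i$ is not full at the start of each of its rounds, and yet $v_i$ acquires fewer than $b$ fresh in-edges. By Lemma~\ref{lem:gain}, each such round supplies one with conditional probability at least $\gamma$. Since $b\le\gamma\tau/2$, this has probability at most $Re^{-\gamma\tau/8}=o(1)$.
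\end{itemize}

The time $\sigma$ is a stopping time for $v_0$ and the network. So the probability that the probe is dead at time $\sigma$ is $\E[1-\mu_\sigma]$, and we conclude that $\Pr[\mu_\sigma<1/2]=o(1)$. By~\eqref{eq:toolarge}, also $\Pr[\mu_T\ge1/2]=o(1)$. If there are enough seeds and $G_0,\dots,G_T$ are all slow, then one of these two events occurs. By Lemma~\ref{lem:seed}, these topologies are all slow with probability at most $1/4+o(1)\le1/2$.
\end{proof}

\subsection{Reaching order-optimal diameter}\label{sec:main}

\begin{theorem}[Small Diameter in Few Rounds]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge n_0(d)$ and $2d\le\din\le n/10$. Suppose that the rule is LIFO or that all nodes are miners. For every initial topology, every nonempty set of miners and every integer $2\le t\le\min\{\din,\log n\}$, with probability at least $1-2^{-\sqrt t}-n^{-1/2}$, one of the first $t$ rounds has diameter at most
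\[
C\,\frac{\log n}{\log t}.
\]
In that round, the score of every node obeys the same bound.
\end{theorem}

\begin{proof}
Let $\beta=\lfloor t^{1/300}\rfloor$. If $\beta$ is smaller than $d$, or than the absolute constant required in Section~\ref{sec:kept}, then $\log t=O(\log d)$. In this case apply Lemma~\ref{lem:fast} with $\lambda=d$ to the first round.

Otherwise~\eqref{eq:params} holds with $\lambda=\beta^{1/25}$. The first $t$ rounds contain at least $\sqrt t$ disjoint blocks of $\beta^{109}$ rounds. Proposition~\ref{prop:escape} applies to each block, whatever happened before it. So with probability at least $1-2^{-\sqrt t}$, one of these rounds starts from a $\lambda$-fast topology. Apply Lemma~\ref{lem:fast} to the first such round, and note that $\log\lambda=\Omega(\log t)$.
\end{proof}

\begin{corollary}[Capped and Uncapped Networks]\label{cor:main}
Suppose that the rule is LIFO or that all nodes are miners.
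\begin{enumerate}
\item[(a)] Let $2d\le\din\le\log n$ and $0<\varepsilon\le1$. From every topology, the expected time until a round of diameter at most $(C/\varepsilon)\log n/\log\din$ is at most $2\lceil\din^{\,\varepsilon}\rceil$.
\item[(b)] Without a cap, from any topology with in-degrees at most $n/20$, one of the first $\lfloor\log n\rfloor$ rounds has diameter $O(\log n/\log\log n)$ with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), each window of $t=\lceil\din^{\,\varepsilon}\rceil$ rounds succeeds with conditional probability at least $1/2$. For (b), the process agrees with the one with cap $\lfloor n/10\rfloor$ until some node becomes full. That requires a node to receive $h\ge n/30$ edges in $t=\lfloor\log n\rfloor$ rounds, which has probability at most $n(3t)^h/h!=o(1)$.
\end{proof}

We next show that these bounds have the right order. A \emph{random start} is the topology obtained by applying step 1 to the empty graph $k$ times.

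\begin{proposition}[Matching Lower Bounds]\label{prop:lower}
Fix any set of miners, and replace step 3 by any rule for dropping one outgoing edge per node. Every round has average score $\Omega(\log n/\log\din)$. From a random start, with probability $1-o(1)$, each of the first $t$ rounds has average score $\Omega(\log n/\log(t+d))$.
\end{proposition}

\begin{proof}
For the first claim put $\Delta=1+d+\din$. Every ball of radius $r$ then has at most $\Delta^r$ nodes. For the second put $\Delta=1+6(t+k)$. Counting paths as in~\eqref{eq:routes}, the ball of radius $r$ around a miner, in the union of all edges sampled so far, has expected size at most $\Delta^r$.

In both cases take $r=\lfloor\log n/(2\log\Delta)\rfloor$. At most $m\sqrt n$ of the $mn$ node--miner pairs are within distance $r$, deterministically in the first case and in expectation in the second. So at least half of the pairs are at distance at least $r+1$, always in the first case and with probability $1-o(1)$ in the second.
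\end{proof}

The case $t=1$ is random peering with out-degree $d$.

\subsection{No stability under inbound caps}\label{sec:unstable}

One might hope that the process eventually settles in a good topology. With many miners and a cap of at least $8d$, it cannot settle anywhere. In this subsection, implied constants may depend on $\din$.

\begin{theorem}[Impossibility of Miner-Stability]\label{thm:unstable}
Let $d\ge2$ and $\din\ge8d$. There is an $m_0=m_0(\din)$ such that for all $n\ge m\ge m_0$ and every tie breaker rule, no topology is miner-stable. In particular, none is network-stable.
\end{theorem}

\begin{proof}
Fix a topology $G$. We show that the edges between miners change within two rounds with positive probability. Put $\theta=\din-2d$ and $\rho=2\sqrt{d\,\din}$. The assumption $\din\ge8d$ gives $\theta\ge6d$ and $\theta>\rho$. If some miner is not full in $G$, fix one and call it $y$.

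\emph{An outcome with a central node.} At least $n/2$ nodes have in-degree at most $2k$. Each of them has at least $\theta+2$ free slots and degree at most $3k$. So they contain an independent set of size at least $n/(6d-4)$.

In this set, avoiding $y$ and its neighbors, build a tree of exploratory edges directed toward the root. Its bottom level has $\lceil m/\theta\rceil+d+\din$ nodes. Each next level is smaller by a factor $\theta$, rounded up, and each node has at most $\theta$ children. Above the level of size one, place a root $o$. This uses $m/(\theta-1)+O(\log m)$ nodes, which are available for large $m$ and number at most $n/8$.

Let $y$, if it exists, sample $o$. Let every other miner outside the tree sample a nonadjacent bottom node that has fewer than $\theta$ children. The bottom level is large enough to allow this. Finally, let all remaining nodes sample legally outside the chosen tree nodes and $y$. This is possible because at most $n/8$ nodes are full. In the resulting graph $H=G^+$, every miner has a tree path to $o$ of length at most $h=\log_\theta m+O(1)$.

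\emph{A peripheral miner.} The directed adjacency matrix of $H$ has row sums $d$ and column sums at most $\din$, so its operator norm is at most $\sqrt{d\,\din}$. The undirected adjacency matrix thus has norm at most $\rho$. The number of ordered pairs of miners within distance $h+5$ is therefore at most $m\sum_{i\le h+5}\rho^i$. This is $o(m^2)$ because $\rho<\theta$. So some miner $x$ is at distance more than $h+5$ from at least $99\%$ of the miners. Call those miners \emph{distant}. Then $\dist_H(x,o)>5$, and the tree paths of the distant miners avoid $B_H(x,2)$.

\emph{Case 1: the miner $y$ exists.} Redirect $e_x$ to $y$. This is legal, and all miners remain connected to $o$. Let $w$ be an out-neighbor of $x$ in $G$. Each distant miner is within distance $h+1$ of $y$. A path from $w$ to that miner either passes through $y$ or has length more than $h+4$. By the two-thirds rule, $x$ keeps $y$. This creates a new edge between miners.

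\emph{Case 2: all miners are full in $G$.} Let $(u,x)$ be an edge of $G$. Redirect to $o$ the exploratory edges of $u$ and of its other $k-1$ out-neighbors in $G$. This is legal, and all miners remain connected to $o$. Every out-neighbor of $u$ except $x$ is now equal or adjacent to $o$. Each distant miner is within distance $h$ of $o$. A path from $x$ to that miner either has length more than $h+5$ or passes through $o$, which is not adjacent to $x$. By the two-thirds rule, $x$ is the unique worst out-neighbor of $u$, so $u$ drops it. Nobody sampled the full node $x$, so the next topology is in Case 1.
\end{proof}

\section{Discussion}

Take a fixed cap $\din\ge8d$, many miners and LIFO. Our two theorems then show that greedy peering never stabilizes, and yet keeps returning to networks of order-optimal diameter, at expected intervals that do not grow with $n$. The condition $\din\ge8d$ holds for Bitcoin's 8 full-relay outbound connections and 117 inbound slots, as modeled in~\cite{bitcoin}. The constant $C$, on the other hand, is far too large to give numerical predictions for deployed networks. When $\din$ is polynomial in $d$, the exploratory edges alone achieve the optimal order, by Lemma~\ref{lem:fast}. Greedy selection is what achieves it for larger caps.

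Three restrictions of Theorem~\ref{thm:main} remain. First, our argument controls the process only while the topology is slow, so it does not show that a fast topology stays fast. If the nodes retained a fast topology and merely renewed their exploratory edges, Lemma~\ref{lem:fast} would apply to each later round. We do not know whether the protocol itself keeps the diameter small in most rounds. Second, the seeds are chance fluctuations of a single round, and these have size at most about $\log n$. Reaching much larger values of $t$ would need another source of crowds. Third, the tie breaker rule enters only in Lemma~\ref{lem:keep}, when $v$ reaches every miner through the node that is evaluating it. We leave open whether the theorem holds for other rules when only some nodes are miners.

\end{document}
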